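# Small Groups and the Cost of Group-Blindness: Three Minimax Rates for Five Fairness Notions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hou and Zhang (2024) obtained fast excess risk rates for finite-sample fair classification with two groups of constant probability. They left open the minimax rate for multi-class sensitive attributes, a setting that in their framework includes equalized odds. We determine the group-blind rate, up to logarithmic factors, for all five of their fairness notions. The rate is explicit in the number of groups $K$, the unfairness level $\alpha$, and the smallest group–label probability $p$, provided $\alpha$ and $Kp$ are below a small constant. We assume Hölder smoothness, a strong density, a margin condition in the usual range $\beta\gamma\le d$, and label probabilities bounded away from 0 and 1.

As $p\to0$, three different rates appear. Demographic parity, equality of opportunity and predictive equality keep the fast exponents with two groups, under a flatness condition that is automatic for smoothness at most one. A third group can make them polynomially harder. For equalized odds and overall accuracy equality, one small group can remove the entire benefit of the margin condition. A single distribution-free post-processing algorithm attains all three rates.

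## 1 Introduction

Fairness constraints often protect groups that form a small part of the population, and the deployed classifier is often not allowed to see group membership. Hou and Zhang (2024) developed a finite-sample theory for this group-blind setting. For a binary attribute and several fairness notions, their excess risk bound has a term of order $N^{-1/2}$, plus estimation errors raised to the power $1+\gamma$, where $\gamma$ is the margin exponent. They give a corresponding minimax lower bound for equality of opportunity.

Their explicit rates assume that every group has constant probability. For multi-class attributes and equalized odds, they compare only with an oracle that obeys a stricter constraint, and they ask for the minimax rate against the true oracle. We study the following question.

> *Does the fast rate extend to every fairness notion and every number of groups, when some groups are small?*

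It does not. Take $d=\gamma=1$, Lipschitz group probabilities, a $1/5$-Hölder regression function bounded away from 0 and 1, and $p=N^{-2/7}$. Fix $K$ and a small $\alpha$. Up to logarithms, the minimax excess risks are:

| Fairness constraint | Rate |
|---|---|
| None | $N^{-2/7}$ |
| Demographic parity, two groups | $N^{-2/7}$ |
| Demographic parity, three groups | $N^{-3/14}$ |
| Equalized odds, two groups | $N^{-1/7}$ |

The last entry equals the rate of ordinary classification with no margin condition.

We make three contributions, in the model of Section 4.1.

1. We prove lower bounds that separate the fairness notions into three classes (Theorem 3). The slow rate can persist even when the margin condition holds within every group (Theorem 4).
2. We match these bounds up to logarithmic factors (Theorem 2). In our model, this answers the group-blind part of the multi-class question of Hou and Zhang.
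3. The matching algorithm is fair for every distribution, every black-box estimator and every $\alpha$ (Theorem 1).

### 1.1 Related Works

The closest work is Hou and Zhang (2024). We use their risk decomposition and three devices from their lower bound: cone-shaped supports, a group signal of size $\alpha$ that forces a multiplier of size $1/\alpha$, and a rescaling of that signal. Our new ingredient is a region where two small subpopulations concentrate and their contributions to the Bayes score cancel.

Xian and Zhao (2024) and Zhang et al. (2026) give post-processing upper bounds for many groups, with an additive fairness violation. The nonparametric minimax results closest to ours cover the following settings.

| | Scenario | Notions | Groups |
|---|---|---|---|
| Zeng, Cheng and Dobriban (2024) | aware | demographic parity | two |
| Hou and Zhang (2024) | aware, blind | equality of opportunity | two, constant $p$ |
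| This paper | blind | all five | any $K$, sharp in $p$ |

Blum et al. (2024) use small groups to separate fairness notions under malicious corruption; our data are uncorrupted. Sun et al. (2026) study fast rates in multi-group learning, which has no parity constraints. They show there that a square-root logarithmic factor in the number of groups is necessary.

The hypercube method, the local polynomial analysis and the idea of Lemma C.1 come from Audibert and Tsybakov (2007). Our intermediate exponent is the one they found without a lower bound on the density, although here the strong density assumption holds. Estimation errors that scale with the local size of a function, and the related flatness conditions, appear in Patschkowski and Rohde (2016) and Ray and Schmidt-Hieber (2017). Our algorithm is a one-pass version of the reduction of Agarwal et al. (2018).

**Organization.** Section 2 sets up the problem, Section 3 gives the algorithm, and Section 4 states the rates. The proofs are in the Supplement.

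## 2 Preliminaries

### 2.1 Model Set-up

We observe $N$ independent copies of $(X,A,Y)\in[0,1]^d\times[K]\times\{0,1\}$, where $K\ge2$. A group-blind randomized classifier is a measurable map $f:[0,1]^d\to[0,1]$. Put $\eta(x)=\mathbb P(Y=1\mid X=x)$ and $w=2\eta-1$. The misclassification risk is $\mathcal R(f)=\mathbb P(Y=1)-\mathbb Ewf$.

There are three *strata*: the sure event $S_*$, and the events $S_1=\{Y=1\}$ and $S_0=\{Y=0\}$. The *cell* $(s,a)$ is $S_s\cap\{A=a\}$. Write $p_s$ and $p_{s,a}$ for their probabilities. Define $\eta_s(x)=\mathbb P(S_s\mid X=x)$, $\rho_{a|s}(x)=\mathbb P(A=a\mid X=x,S_s)$, and
$$r_s=\frac{\eta_s}{p_s},\qquad r_{s,a}=\frac{\eta_s\rho_{a|s}}{p_{s,a}},\qquad \phi_{s,a}=r_{s,a}-r_s .$$
Thus $r_{s,a}$ is the density of $X$ in the cell relative to $P_X$, and
$$\mathbb E\phi_{s,a}f=\mathbb E[f\mid S_s,A=a]-\mathbb E[f\mid S_s].\tag{1}$$

Each notion in Definition A.2 of Hou and Zhang has the form $\mathcal U(f)=\|\mathbb E\Phi f\|_\infty$:

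| Notion | Coordinates of $\Phi$, for $a\in[K]$ |
|---|---|
| Demographic parity (DP) | $\phi_{*,a}$ |
| Equality of opportunity (EOO) | $\phi_{1,a}$ |
| Predictive equality (PE) | $\phi_{0,a}$ |
| Equalized odds (EO) | $\phi_{1,a}$ and $\phi_{0,a}$ |
| Overall accuracy equality (OAE) | $\phi_{1,a}-\phi_{0,a}$ |

From now on, $s$ ranges over the strata used by the notion under discussion.

**Definition 1.** Let $\alpha\in(0,1]$ and $\delta\in(0,1/16]$. An algorithm with output $\hat f$ is *distribution-free $(\alpha,\delta)$-fair* if $\mathbb P(\mathcal U(\hat f)\le\alpha)\ge1-\delta$ under every distribution with positive cell probabilities.

The excess risk is $\mathcal E(f)=\mathcal R(f)-\inf\{\mathcal R(f'):\mathcal U(f')\le\alpha\}$.

### 2.2 Notation

The class $\mathcal H(\beta,L)$ contains the functions on $[0,1]^d$ whose Taylor remainder is at most $L\|x-x'\|_2^\beta$. The Taylor polynomial has the largest degree strictly below $\beta$. Expectations of data-dependent functions are over a new observation. We write $L_N=\log(N/\delta)$. Constants $c,C$ and those hidden in $\lesssim$ depend only on the fixed parameters $d,\beta_Y,\beta_A,\gamma,L,c_\eta,c_X,C_0$ introduced below.

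## 3 A Unified Framework

### 3.1 Bayes Optimal $\alpha$-fair Classifier

We recall the case of Proposition A.1 of Hou and Zhang that we need. The dual problem is
$$\min_\lambda\ \mathbb E(w-\lambda^\top\Phi)_++\alpha\|\lambda\|_1.\tag{2}$$
Suppose $g^*=w-\lambda^{*\top}\Phi$ is almost surely nonzero, and put $f^*=\mathbf 1(g^*>0)$. The first term of (2) then has gradient $-\mathbb E\Phi f^*$ at $\lambda^*$. Hence $\lambda^*$ solves (2) if and only if
$$\mathcal U(f^*)\le\alpha,\qquad \lambda^{*\top}\mathbb E\Phi f^*=\alpha\|\lambda^*\|_1.\tag{3}$$
In that case, every $f$ satisfies
$$\mathcal R(f)-\mathcal R(f^*)=D(f)+\alpha\|\lambda^*\|_1-\lambda^{*\top}\mathbb E\Phi f,\qquad D(f)=\mathbb E|g^*||f-f^*|.\tag{4}$$
So $f^*$ is optimal, and $\mathcal E(f)\ge D(f)$ whenever $\mathcal U(f)\le\alpha$. Comparing with $\lambda=0$ in (2) gives $\|\lambda^*\|_1\le1/\alpha$.

### 3.2 Post-processing Algorithm

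Split the data into parts $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $n=\lfloor N/3\rfloor$. Train any estimators $\hat\eta,\hat\Phi$ on $\mathcal D_1$. List the coordinates of $\Phi$ and $-\Phi$ as $\phi_1,\dots,\phi_J$, where $J\le4K$.

**Algorithm 1.**

*Step 1.* For each cell, list the covariates of the observations of $\mathcal D_2$ in it. For each stratum, do the same with $\mathcal D_3$. Let $T$ be the length of the shortest list. If $T=0$, output $\hat f=0$.

*Step 2.* For $i=1,\dots,T$, form a probability vector $\mu_i$ on $\{0,\dots,J\}$ and a classifier $f_i=\mathbf 1(\hat g_i>0)$, where
$$\mu_{i,j}\propto\exp\Big(\sqrt{\tfrac{\log(J+1)}T}\sum_{i'<i}y_{i',j}\Big),\qquad \hat g_i=2\hat\eta-1-\frac2\alpha\sum_{j\ge1}\mu_{i,j}\hat\phi_j.$$
Estimate $\mathbb E\phi_jf_i$ by $z_{i,j}\in[-2,2]$, replacing each conditional mean in (1) with the value of $f_i$ at the $i$-th entry of the corresponding list. Set $y_{i,0}=0$, and $y_{i,j}=z_{i,j}-\alpha$ for $j\ge1$.

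*Step 3.* Set
$$\bar f=\frac1T\sum_if_i,\qquad \zeta=\sqrt{\frac8T\log\frac{4(J+1)}\delta},\qquad \bar U=\max_{j\ge1}\frac1T\sum_iz_{i,j}+\zeta.$$

*Output:* $\hat f=\min(1,\alpha/\bar U)\,\bar f$.

**Theorem 1 (Fairness Guarantee).** For any initial estimators, Algorithm 1 is distribution-free $(\alpha,\delta)$-fair.

## 4 Minimax Excess Risk

### 4.1 Parameter Space

**Assumption 1 (Smoothness and Overlap).** We have $\eta\in\mathcal H(\beta_Y,L)$ and $\rho_{a|s}\in\mathcal H(\beta_A,L)$. Moreover $c_\eta\le\eta\le1-c_\eta$, where $c_\eta\in(0,1/4]$.

**Assumption 2 (Strong Density).** The density of $X$ lies in $[c_X,1/c_X]$ on its support $\mathcal X$. Each ball of radius $h\le1$ centered in $\mathcal X$ meets $\mathcal X$ in volume at least $c_Xh^d$.

**Assumption 3 (Margin).** Some solution of (2) satisfies $\mathbb P(|g^*|\le t)\le C_0t^\gamma$ for all $t>0$, where $\gamma>0$.

**Assumption 4 (Group Size and Concentration).** We have $\mathbb P(Y=y,A=a)\ge p$ for all $y,a$. Also $r_{s,a}\le\Gamma$ on $\mathcal X$, where $\Gamma\in[4,\infty]$.

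Let $\mathscr P$ be the set of distributions satisfying Assumptions 1–4. The choice $\Gamma=\infty$ imposes no bound on the density ratios. Smoothness alone gives $r_{s,a}\lesssim p^{-d/(\beta_A+d)}$ (Lemma B.1), so the effective bound is
$$\bar\Gamma=\min\{\Gamma,\ p^{-d/(\beta_A+d)}\}.$$

One of the upper bounds needs a further condition. Call $P$ *flat* if, for all cells and all $x,x'\in\mathcal X$,
$$\rho_{a|s}(x')\le C_0\big(\rho_{a|s}(x)+p_{s,a}+\|x-x'\|_2^{\beta_A}\big).$$
This is automatic when $\beta_A\le1$ and $C_0\ge\max(1,L)$.

Let $\nu_Y=\beta_Y/(2\beta_Y+d)$ and $\nu_A=\beta_A/(2\beta_A+d)$. Define
$$\epsilon_0=\frac1\alpha\sqrt{\frac{\log(K/\delta)}{Np}},\qquad \epsilon_Y=N^{-\nu_Y},\qquad \epsilon_A=\frac{N^{-\nu_A}}{\alpha\,p^{1-\nu_A}},$$
$$\Psi_b(\epsilon)=\min\Big\{\epsilon^{\frac{1+\gamma}{1+b\gamma}},\ (\bar\Gamma^{\,b}\epsilon)^{1+\gamma}\Big\},\qquad b\in[0,1].$$
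Thus $\Psi_0(\epsilon)=\epsilon^{1+\gamma}$ is the fast rate, while $\Psi_1(\epsilon)=\epsilon$ once $\bar\Gamma$ is large. The nonparametric part $\mathcal N$ of the rate has three forms.

| Case | Notions | $\mathcal N$ |
|---|---|---|
| I | DP, EOO, PE with $K=2$ | $\Psi_0(\epsilon_Y)+\Psi_0(\epsilon_A)$ |
| II | DP, EOO, PE with $K\ge3$ | $\Psi_0(\epsilon_Y)+\Psi_{\nu_A}(\epsilon_A)$ |
| III | EO, OAE with $K\ge2$ | $\Psi_1(\epsilon_Y/\alpha)+\Psi_{\nu_A}(\epsilon_A)$ |

### 4.2 Group-Blind Excess Risk Upper Bound

**Theorem 2 (Upper Bound).** Let $P\in\mathscr P$, and in Case I suppose that $P$ is flat. Run Algorithm 1 with the estimators of Section B. With probability at least $1-\delta$,
$$\mathcal E(\hat f)\lesssim\min\{1,\ \epsilon_0+L_N^{1+\gamma}\mathcal N\}.$$

The procedure does not use $\gamma$, $p$ or $\Gamma$. The theorem does not need Assumptions 1, 3 and 4 of Hou and Zhang. Nor does it need a gap between $\alpha$ and the unfairness of the unconstrained Bayes rule.

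### 4.3 Minimax Excess Risk Lower Bound

**Theorem 3 (Lower Bound).** Suppose $\beta_Y\gamma\le d$ and $\beta_A\gamma\le d$. Let $c_X$ be small enough and $C_0$ large enough in terms of $d,\beta_Y,\beta_A,\gamma,L$. There are constants $c,c_*>0$ with the following property. If $\alpha\le c_*$ and $Kp\le c_*$, then for every distribution-free $(\alpha,\delta)$-fair algorithm there is a flat $P\in\mathscr P$ under which
$$\mathbb P\Big(\mathcal E(\hat f)\ge c\min\{1,\ \epsilon_0+\mathcal N\}\Big)\ge\frac14.$$

**Example 1.** Take $d=\gamma=\beta_A=1$, $\beta_Y=1/5$, $\Gamma=\infty$ and $p=N^{-2/7}$, with $K,\delta$ and $\alpha\le c_*$ fixed. Then $\epsilon_Y\asymp\epsilon_A\asymp N^{-1/7}$, $\bar\Gamma=N^{1/7}$ and $\epsilon_0\asymp N^{-5/14}$. Cases I, II and III have rates $N^{-2/7}$, $N^{-3/14}$ and $N^{-1/7}$.

**Remark 1 (Why the rates differ).** Suppose two small cells both have density ratio about $G$ on a region of mass about $1/G$. If their multipliers are opposite, the common part cancels in $g^*$, so the region can lie on the decision boundary. The estimation errors do not cancel. The error from $\rho$ is enlarged by a factor $G^{\nu_A}$. If the two cells have opposite labels, the error from $\eta$ is enlarged by a factor $G/\alpha$. Case I has at most one small cell, so this cancellation cannot occur.

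**Remark 2 (Groups of constant size).** For fixed $p$ and $\alpha$, the three cases have the same exponents in $N$, and these agree with the binary rate of Hou and Zhang. Their EOO lower bound also attaches a factor $1/\alpha$ to $\epsilon_Y$. That construction has $\eta\asymp\alpha$ on part of the support, which our overlap condition excludes for small $\alpha$.

One might hope to restore the fast rate by imposing the margin condition within every cell. This is not enough.

**Theorem 4 (Cell-wise Margin).** In Case III, assume the conditions of Theorem 3, together with $\beta_Y\le d$ and $1\le\alpha/\epsilon_Y\le\bar\Gamma$. Every distribution-free $(\alpha,\delta)$-fair algorithm has $\mathcal E(\hat f)\ge c\,\epsilon_Y/\alpha$ with probability at least $1/4$ under some $P\in\mathscr P$ that satisfies
$$\mathbb P(|g^*|\le t\mid Y=y,A=a)\le C_0t^\gamma\qquad\text{for all }y,\ a\text{ and }t>0.$$

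## 5 Discussion

One algorithm serves all five fairness notions, but their statistical costs differ once groups can be small and concentrated.

Several questions remain. We do not know whether the logarithmic factor in Theorem 2, or flatness in Case I, can be removed. Our rates are worst-case over multipliers of size up to $1/\alpha$, and a sharp bound in terms of the actual multiplier would be more informative. We have not treated the group-aware scenario or regression functions that approach 0 or 1.

# Supplement

## A Proof of Theorem 1

Condition on $\mathcal D_1$ and on which list each observation joins. The lists are then independent i.i.d. samples from the corresponding conditional laws. The case $T=0$ is trivial.

Both $f_i$ and $\mu_i$ depend only on the first $i-1$ entries of the lists. Hence $z_{i,j}-\mathbb E\phi_jf_i$, for $j\in[J]$, and $\sum_{j\ge1}\mu_{i,j}(z_{i,j}-\mathbb E\phi_jf_i)$ form $J+1$ martingale difference sequences. Each has conditional range of length at most 4.

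Let $\Omega$ be the event that all their averages have absolute value at most $\zeta$. The Azuma–Hoeffding inequality gives
$$\mathbb P(\Omega^c)\le2(J+1)e^{-T\zeta^2/8}=\delta/2.$$
On $\Omega$,
$$\mathcal U(\bar f)\le\bar U\le\mathcal U(\bar f)+2\zeta.\tag{5}$$
Since $\mathcal U$ is positively homogeneous, $\mathcal U(\hat f)\le\alpha$. ∎

## B Initial Estimators

We first record a fact about polynomials. Let $S$ be a subset of the unit ball with volume at least $c_X$. Every polynomial $Q$ of bounded degree, with coefficient vector $\theta$, satisfies
$$\int_S|Q|\gtrsim\|\theta\|_2,\qquad\int_SQ^2\gtrsim\|\theta\|_2^2.\tag{6}$$
Indeed, if the first inequality failed, compactness would give a nonzero $Q$ and such sets $S_k$ with $\int_{S_k}|Q|\to0$. This is impossible because the volume of $\{|Q|\le t\}$ in the ball tends to 0 as $t\to0$. The second inequality follows by Cauchy–Schwarz.

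**Lemma B.1.** For $P\in\mathscr P$, we have $r_{s,a}\lesssim\bar\Gamma$ on $\mathcal X$.

*Proof.* Fix $x\in\mathcal X$. Apply (6) to the Taylor polynomial of $\rho_{a|s}$ at $x$, rescaled to the ball of radius $h\le1$. This gives
$$\rho_{a|s}(x)\lesssim h^{-d}\int_{\mathcal X}\rho_{a|s}+h^{\beta_A}\lesssim h^{-d}p_{s,a}+h^{\beta_A}.$$
Taking $h=p_{s,a}^{1/(\beta_A+d)}$ yields $r_{s,a}(x)\lesssim p^{-d/(\beta_A+d)}$. ∎

**The estimators.** Let $\mathcal B$ be the set of dyadic $h\le1$ with $nh^d\ge C_1L_N$, for a large constant $C_1$. Fix a cell $(s,a)$ and a point $x$.

For $h\in\mathcal B$, take the observations of $\mathcal D_1$ in $S_s$ within distance $h$ of $x$. Fit $\mathbf 1(A=a)$ by least squares with a polynomial of degree less than $\beta_A$, and let $\hat\rho_h(x)$ be the fitted value at $x$. Let $n_h$ count those observations with $A=a$. Define $\hat\rho_{a|s}(x)=\hat\rho_h(x)$ for the $h$ minimizing
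$$h^{\beta_A}+\frac{\sqrt{(n_h+L_N)L_N}}{nh^d}.\tag{7}$$

Estimate $\eta$ in the same way from all of $\mathcal D_1$, with response $Y$ and smoothness $\beta_Y$, and clip it to $[c_\eta,1-c_\eta]$. Estimate $p_s$ and $p_{s,a}$ by frequencies. Write
$$\phi_{s,a}=\eta_sv_{s,a},\qquad v_{s,a}=\rho_{a|s}/p_{s,a}-1/p_s,$$
and define $\hat v_{s,a}$ and $\hat\Phi$ by substitution. Undefined values may be set arbitrarily.

**Lemma B.2.** Suppose $\epsilon_0$, $L_N\epsilon_Y$ and $L_N\epsilon_A$ are below a small constant. There are deterministic functions $W_{s,a}\ge1+r_{s,a}$ with $\mathbb EW_{s,a}\lesssim1$ and $W_{s,a}\lesssim\bar\Gamma$ on $\mathcal X$, for which the following holds. With probability at least $1-\delta/4$, outside a set of $P_X$-mass at most $N^{-3}$ and for all cells,
$$|\hat\eta-\eta|\lesssim L_N\epsilon_Y,\qquad |\hat v_{s,a}-v_{s,a}|\lesssim\alpha\big(\epsilon_0W_{s,a}+L_N\epsilon_AW_{s,a}^{\nu_A}\big).\tag{8}$$
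If $P$ is flat, then also $W_{s,a}\lesssim1+r_{s,a}$.

*Proof.* Fix a cell and write $\beta=\beta_A$. With $(X',A',Y')$ an independent observation, define
$$m_h(x)=h^{-d}\,\mathbb P\big(\|X'-x\|_2\le h,\ (A',Y')\text{ lies in the cell}\big),$$
$$\rho^+=\max_{h\in\mathcal B}(m_h-C_2h^\beta)_+,\qquad W_{s,a}=1+r_{s,a}+\frac{\rho^+}{L_Np_{s,a}}.$$
The density bound gives $\mathbb Em_h(X)\lesssim p_{s,a}$. Since $|\mathcal B|\lesssim L_N$, we get $\mathbb EW_{s,a}\lesssim1$. Lemma B.1 gives $m_h\lesssim p_{s,a}\bar\Gamma$, so $W_{s,a}\lesssim\bar\Gamma$. For flat $P$ and a large constant $C_2$, we have $\rho^+\lesssim\rho_{a|s}+p_{s,a}$. This proves the last claim.

Now fix $x\in\mathcal X$ and $h\in\mathcal B$. Use the monomials in $(X-x)/h$ as regressors, and normalize sums by $nh^d$. By (6) and overlap, the expected Gram matrix has eigenvalues of constant order. For any fixed $C'$, and $C_1$ large enough, Bernstein's inequality gives the following with failure probability $O(e^{-C'L_N})$:

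- The empirical Gram matrix has eigenvalues of constant order.
- $n_h+L_N\asymp nh^dm_h(x)+L_N$.
- Each unnormalized sum of a regressor times the centered response is $O\big(\sqrt{(nh^dm_h(x)+L_N)L_N}\big)$.

The last item holds because the summands are bounded and have variance $O(h^dm_h(x))$. The Taylor remainder contributes $O(h^\beta)$ to the fit. Hence $|\hat\rho_h(x)-\rho_{a|s}(x)|$ is at most a constant times (7), and (7) is of order
$$h^\beta+\sqrt{\frac{m_h(x)L_N}{nh^d}}+\frac{L_N}{nh^d}.\tag{9}$$

Let $q=\rho^+(x)+p_{s,a}\lesssim1$, and define $h_*$ by $h_*^{2\beta+d}=qL_N/n$. Then $h_*^\beta/q\lesssim\alpha L_N\epsilon_A$ is small. So $h_*\le1$, and $nh_*^d/L_N=q/h_*^{2\beta}$ is large. Therefore $\mathcal B$ contains some $h\asymp h_*$. For this $h$, we have $m_h(x)\le\rho^+(x)+C_2h^\beta\lesssim q$, and (9) is $O(h_*^\beta)$. Using $q\le L_Np_{s,a}W_{s,a}(x)$, the selected estimator satisfies
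$$\frac{|\hat\rho_{a|s}(x)-\rho_{a|s}(x)|}{p_{s,a}}\lesssim\frac{(qL_N/n)^{\nu_A}}{p_{s,a}}\lesssim\alpha L_N\epsilon_AW_{s,a}(x)^{\nu_A}.$$
The same argument with $q=1$ bounds $|\hat\eta-\eta|$.

Since $\epsilon_0$ is small, $K\le1/p\le N$. For large $C'$, a union bound over cells and bandwidths leaves failure probability at most $\delta N^{-3}/8$ at each $x$. By Fubini's theorem and Markov's inequality, the failure set has mass at most $N^{-3}$ with probability at least $1-\delta/8$.

Finally, by Chernoff's bound, all frequencies have relative error $O(\alpha\epsilon_0)$ with probability at least $1-\delta/8$. Substitution gives (8). ∎

## C Proof of Theorem 2

**Lemma C.1.** Suppose $0\le W\lesssim\bar\Gamma$ and $\mathbb EW\lesssim1$. For $b\in[0,1]$, $\epsilon,\theta>0$ and every classifier $f$,
$$\epsilon\,\mathbb EW^b|f-f^*|\le\theta D(f)+C_\theta\Psi_b(\epsilon).$$

*Proof.* For every $t>0$, we have $\mathbb E|f-f^*|\le C_0t^\gamma+D(f)/t$. Hence $\mathbb E|f-f^*|\lesssim D(f)^{\gamma/(1+\gamma)}$. Using either Hölder's inequality or the uniform bound on $W$,
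$$\mathbb EW^b|f-f^*|\lesssim\min\Big\{D(f)^{\frac{(1-b)\gamma}{1+\gamma}},\ \bar\Gamma^{\,b}D(f)^{\frac\gamma{1+\gamma}}\Big\}.$$
Multiply by $\epsilon$ and apply Young's inequality to each alternative. ∎

We have $\Psi_b(L_N\epsilon)\le L_N^{1+\gamma}\Psi_b(\epsilon)$ and $\Psi_b(\epsilon)\ge\min(1,\epsilon)^{1+\gamma}$. So the theorem is trivial unless the hypothesis of Lemma B.2 holds, and we assume it does.

By Chernoff's bound, $T\ge np/2$ with probability at least $1-\delta/4$, and then $\zeta/\alpha\lesssim\epsilon_0$. Work on this event, on $\Omega$, and on the event of Lemma B.2. Together they have probability at least $1-\delta$. Put $M=\epsilon_0+L_N^{1+\gamma}\mathcal N$.

**Step 1: the error in one round.** Write
$$g_i=w-\frac2\alpha\sum_{j\ge1}\mu_{i,j}\phi_j=w-\sum_{s,a}\lambda_{s,a}\phi_{s,a},\qquad\text{where }\sum_{s,a}\alpha|\lambda_{s,a}|\le4.$$
We claim that
$$\mathbb Eg_i(f^*-f_i)\le\tfrac12D(f_i)+CM.\tag{10}$$
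The exceptional set in Lemma B.2 contributes $O(N^{-3}/(\alpha p))=O(\epsilon_0)$. Elsewhere, take any $\tilde g$ with the sign of $\hat g_i$. Then $\tilde g(f^*-f_i)\le0$, so
$$g_i(f^*-f_i)\le|g_i-\tilde g|\,|f^*-f_i|.$$

*Case III.* Take $\tilde g=\hat g_i$. Since $|v_{s,a}|\lesssim W_{s,a}$, (8) gives
$$|g_i-\tilde g|\lesssim L_N\epsilon_Y+\sum_{s,a}\alpha|\lambda_{s,a}|\Big\{\Big(\frac{L_N\epsilon_Y}\alpha+\epsilon_0\Big)W_{s,a}+L_N\epsilon_AW_{s,a}^{\nu_A}\Big\}.$$
Apply Lemma C.1 to each term with a small constant $\theta$, taking $W=1$ and $b=1$ for the first. The weights sum to at most 4, and $\Psi_1(\epsilon_0)\le\epsilon_0$. This proves (10).

*Case II.* Only one stratum $s$ is used. Take $\tilde g=(\eta_s/\hat\eta_s)\hat g_i$. Then
$$\frac{g_i}{\eta_s}=\frac w{\eta_s}-\sum_a\lambda_{s,a}v_{s,a},\qquad \frac{\tilde g}{\eta_s}=\frac{2\hat\eta-1}{\hat\eta_s}-\sum_a\lambda_{s,a}\hat v_{s,a}.\tag{11}$$
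By overlap and (8),
$$|g_i-\tilde g|\lesssim L_N\epsilon_Y+\sum_a\alpha|\lambda_{s,a}|\big(\epsilon_0W_{s,a}+L_N\epsilon_AW_{s,a}^{\nu_A}\big).\tag{12}$$
Lemma C.1, now with $b=0$ for the first term, proves (10).

*Case I.* Equations (11) and (12) still hold. Label the groups so that $p_{s,2}\ge p_s/2$. Flatness gives $W_{s,2}\lesssim1$ and $W_{s,1}\lesssim1+|v_{s,1}|$. By (8) and the smallness assumption,
$$|\hat v_{s,1}-v_{s,1}|\le(1+|v_{s,1}|)/2.$$
All terms in (11) other than those of group 1 are $O(1/\alpha)$. So where $\alpha|\lambda_{s,1}v_{s,1}|$ exceeds a large constant, $g_i$ and $\hat g_i$ have the same sign, and $g_i(f^*-f_i)\le0$.

At all other points, $\alpha|\lambda_{s,1}|W_{s,1}\lesssim1$, so (12) is $O(L_N\epsilon_Y+L_N\epsilon_A+\epsilon_0)$. Lemma C.1 with $b=0$ proves (10).

**Step 2: averaging.** Exponential weights with step $\vartheta$, run on $J+1$ gains in an interval of length 6, has regret at most $\vartheta^{-1}\log(J+1)+36\vartheta T/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For our step size this is at most $3T\zeta$. Hence, on $\Omega$,
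$$\frac1T\sum_i\sum_{j\ge1}\mu_{i,j}(\mathbb E\phi_jf_i-\alpha)\ge(\mathcal U(\bar f)-\alpha)_+-5\zeta.$$
Since $\mathbb E\phi_jf^*\le\alpha$, we also have
$$\mathcal E(f_i)\le\mathbb Eg_i(f^*-f_i)-\frac2\alpha\sum_{j\ge1}\mu_{i,j}(\mathbb E\phi_jf_i-\alpha).$$
The functional $D$ is affine on classifiers because $f^*$ is binary. Averaging and using (10) gives
$$\mathcal G:=\mathcal E(\bar f)+\frac2\alpha(\mathcal U(\bar f)-\alpha)_+\le\tfrac12D(\bar f)+CM.$$
By (4) and $\|\lambda^*\|_1\le1/\alpha$,
$$\mathcal G\ge D(\bar f)+\frac1\alpha(\mathcal U(\bar f)-\alpha)_+.$$
Therefore $\mathcal G\lesssim M$. The final rescaling increases the risk by at most $(\bar U-\alpha)_+/\alpha$, which by (5) is at most $\mathcal G+2\zeta/\alpha$. Thus $\mathcal E(\hat f)\le2\mathcal G+2\zeta/\alpha\lesssim M$. ∎

## D Proofs of Theorems 3 and 4

Each term $\Psi_b(\epsilon)$ of $\mathcal N$ corresponds to one row of the following table. The parameters $t$ and $G$ will be chosen later, and $G=1$ when $b=0$.

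| Cases | $(\epsilon,b)$ | Perturbed function | $\beta$ | Amplitude $e$ |
|---|---|---|---|---|
| I, II | $(\epsilon_Y,0)$ | $\eta$ | $\beta_Y$ | $t$ |
| III | $(\epsilon_Y/\alpha,1)$ | $\eta$ | $\beta_Y$ | $\alpha t/G$ |
| I | $(\epsilon_A,0)$ | $\rho$ | $\beta_A$ | $p\alpha t$ |
| II, III | $(\epsilon_A,\nu_A)$ | $\rho$ | $\beta_A$ | $p\alpha t$ |

Fix a distribution-free $(\alpha,\delta)$-fair algorithm.

**Claim 1.** Fix a row. Suppose $t\in(0,1]$, $G\in[1,\bar\Gamma]$ and $V$ satisfy
$$t\le\epsilon G^b,\qquad e^{d/\beta}\le V\le\min\{t^\gamma,1/G\}.\tag{13}$$
Then $\mathcal E(\hat f)\gtrsim tV$ with probability at least $1/4$ under some flat $P\in\mathscr P$.

**Claim 2.** Under some flat $P\in\mathscr P$, we have $\mathcal E(\hat f)\gtrsim\min(1,\epsilon_0)$ with probability at least $1/2$.

*Proof of Theorem 3.* In Claim 1, take
$$t=\min\{1,\ \epsilon^{1/(1+b\gamma)},\ \epsilon\bar\Gamma^{\,b}\},\qquad V=t^\gamma,$$
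and take $G=\min\{\bar\Gamma,t^{-\gamma}\}$ if $b>0$. Then $t\le\epsilon G^b$ and $V\le1/G$. Also $e\le t$ and $d/\beta\ge\gamma$, so (13) holds. We obtain the bound $tV=\min\{1,\Psi_b(\epsilon)\}$.

Apply this to both terms of $\mathcal N$, and use Claim 2 for $\epsilon_0$. The largest of the three bounds proves the theorem. ∎

### D.1 Proof of Claim 1

We choose small constants $c_1,c_2,c_3,c_*$ in that order, depending only on $d,\beta_Y,\beta_A,\gamma,L$.

Fix a smooth even function $\chi:\mathbb R^d\to[0,1]$ that equals 1 on $[-1,1]^d$ and is supported in $(-2,2)^d$. After raising it to an integer power at least $\beta_A$, we may assume
$$\chi(z')\lesssim\chi(z)+\|z-z'\|_2^{\beta_A}.\tag{14}$$
Put $\ell_*=1/(100d)$, $h=\ell_*e^{1/\beta}$ and $\ell_1=\ell_*G^{-1/d}$. Let $\ell$ be the largest multiple of $h$ not exceeding $\ell_*V^{1/d}$. By (13), $h\le\ell\le\ell_1$ and $\ell\ge\ell_*V^{1/d}/2$.

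**Construction of $P_X$.** Let $Q=[0,\frac1{20}]^d\cup[-\frac1{20},0]^d$, and let $x_i=\frac{2i-1}{10}(1,\dots,1)$ for $i\in[5]$. For $i\ge2$, zone $i$ is $x_i+Q$.

Partition $[0,\ell]^d$ into cubes of side $h$ with centers $z_j$. Call the two sets $x_1\pm z_j+[-h/4,h/4]^d$ the $j$-th pair of *plateaus*. Zone 1 consists of all plateaus and the outer part
$$x_1+\{z\in Q:\|z\|_\infty\ge4d\ell\}.$$
Give each zone mass $1/5$, spread uniformly. The plateaus have total mass $m\asymp V$, and each pair has mass of order $h^d$.

The density is of constant order. Apart from the plateaus, the support is a union of boxes with sides at least $1/100$. A ball centered on a plateau has a constant fraction of its volume in the support. This volume comes from that plateau for radii $O(h)$, from the grid of plateaus for radii up to $O(\ell)$, and from the outer part for larger radii. So Assumption 2 holds.

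**Construction of $\eta$.** Let $\bar z$ be the mean of the coordinates of $z$. Put $\omega(y)=\frac12\operatorname{sgn}(y)|y|^{d/\gamma}$ and $(o_2,o_3,o_4,o_5)=(1,-1,2,-2)$. Define
$$w_0(x)=c_1\sum_{i=1}^5\chi(20(x-x_i))\,\omega_i(x-x_i),$$
where
$$\omega_1(z)=\operatorname{sgn}(\bar z)\,\omega\big((|\bar z|-\ell)_+\big),\qquad \omega_i(z)=o_i+\omega(\bar z)\quad(i\ge2).$$
For a sign vector $\sigma$, let
$$\psi_\sigma(x_1+z)=\sum_j\sigma_j\big\{\chi(4(z-z_j)/h)-\chi(4(z+z_j)/h)\big\}.$$
This function is odd about $x_1$ and equals $\pm1$ on the plateaus. The function $w_0$ vanishes on its support.

Set $(\Delta_Y,\Delta_A)=(c_3e,0)$ if $\eta$ is perturbed, and $(0,c_3e/p)$ if $\rho$ is perturbed. Define $\eta$ by
$$w=2\eta-1=w_0+\Delta_Y\psi_\sigma.$$
Symmetry gives $\mathbb Ew=0$, so $\mathbb P(Y=1)=1/2$.

**Construction of $\rho$.** Let $k=c_2G$ if $b>0$, and $k=0$ otherwise. Define
$$H(x)=\chi((x-x_1)/\ell_1),\qquad\kappa=k(H-\mathbb EH).$$
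We have $k\mathbb EH\lesssim c_2$, so $\kappa\ge-1/8$. On the support of $\psi_\sigma$, the function $\kappa$ equals a constant $\kappa_1\in[4k/5,k]$.

Let $\alpha'=\alpha/2$ for OAE and $\alpha'=\alpha$ otherwise. Set
$$\Delta_u=\Delta_A+\kappa_1\Delta_Y,\qquad \xi=5\alpha'+\tfrac52m\Delta_u,\qquad\lambda=c_1/\xi.$$
In every row $\Delta_u\le\alpha$, so $\xi\asymp\alpha$ and $\lambda\asymp1/\alpha$. Define
$$u_0(x)=-\xi\sum_{i\ge2}\operatorname{sgn}(o_i)\chi(20(x-x_i)),\qquad \tilde u=u_0+\Delta_A\psi_\sigma,\qquad u=u_0+\Delta_u\psi_\sigma.$$

Put $\pi=4p$ and $(r^0_*,r^0_1,r^0_0)=(1,\,1+w_0,\,1-w_0)$. For a function $\varphi$, write $\varrho_s[\varphi]=\pi(1+\varphi/r_s^0)$. The *special cells* are specified as follows.

- **Case I.** $A$ and $Y$ are independent given $X$, and $\rho_{1|s}=\varrho_s[\tilde u]$.
- **Case II.** $A$ and $Y$ are independent given $X$, with $\rho_{1|s}=\varrho_s[\kappa+\tilde u]$ and $\rho_{2|s}=\varrho_s[\kappa-\tilde u]$.
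- **Case III.** $\rho_{1|1}=\varrho_1[\kappa+\tilde u]$ and $\rho_{1|0}=\varrho_0[\kappa-\tilde u]$.

Every other group $a<K$ has conditional probability $\pi$, and group $K$ takes the remainder. Call this distribution $P_\sigma$.

**Verification of Assumptions 1 and 4, and flatness.** For small constants, $|w|,|w_0|\le1/4$ and $|\tilde u|\le1/8$. So each special conditional probability is at least $\pi/2$ and is of order $\pi(1+kH)$. Since $Kp\le c_*$ and $pG\le1$, group $K$ has conditional probability at least $1/2$. Thus $P_\sigma$ is well defined, and every group–label probability is at least $p$.

Since $\beta_Y,\beta_A\le d/\gamma$, the function $w_0$ has Hölder norm $O(c_1)$ for both exponents. The perturbation $c_3e\psi_\sigma$ has $\beta$-Hölder norm $O(c_3eh^{-\beta})=O(c_3)$. The $\beta_A$-Hölder norm of $\pi u_0$ is $O(c_*)$. That of $\pi\kappa$ is of order at most
$$pk\ell_1^{-\beta_A}\lesssim c_2\,p\,G^{1+\beta_A/d}\le c_2.\tag{15}$$
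Division by $r_s^0$ changes these norms by a bounded factor. So Assumption 1 holds. Flatness follows from (14) and (15).

Next we compute $\Phi$. For the special cells,
$$\frac{\eta_s\rho_{a|s}}{p_s\pi}=r_s+\frac{r_s}{r_s^0}(\kappa\pm\tilde u)=r_s+\kappa\pm u.\tag{16}$$
The second equality is immediate if $\Delta_Y=0$. If $\Delta_Y>0$, then $r_s$ and $r_s^0$ differ only on the support of $\psi_\sigma$, where $\tilde u=0$. There $\kappa=0$ in Cases I and II. In Case III, $r_s/r_s^0=1\pm\Delta_Y\psi_\sigma$ there, which produces the term $\pm\kappa_1\Delta_Y\psi_\sigma$.

Since $\mathbb E\kappa=\mathbb Eu=0$, (16) gives $p_{s,a}=p_s\pi$ and
$$\phi_{s,a}=\kappa\pm u\quad\text{on the special cells}.$$
The other groups $a<K$ have $\phi_{s,a}=0$. The identity $\sum_ap_{s,a}\phi_{s,a}=0$ then gives
$$\phi_{s,K}=-\frac{\pi}{1-(K-1)\pi}\sum_{a<K}\phi_{s,a}.\tag{17}$$
Finally, $r_{s,a}\le2+2kH\le\Gamma$ for $a<K$, and $r_{s,K}\le4$. So Assumption 4 holds.

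**The Bayes classifier.** Put $g=w+\lambda u$ and $f^*=\mathbf 1(g>0)$. On the support:

- On the plateaus, $g=\tau\psi_\sigma$ with $\tau=\Delta_Y+\lambda\Delta_u$. In every row, $\tau\asymp t$.
- On the outer part of zone 1, $g=c_1\omega_1(x-x_1)$.
- On zones 2 and 3, $g=c_1\omega(\bar z)$, where $z=x-x_i$.
- On zone 4, $g\ge c_1/2$. On zone 5, $g\le-c_1/2$.

In zones 1–3, $g$ is odd about the center, and $H$ is even about $x_1$. Hence $\mathbb Ef^*=1/2$ and $\mathbb EHf^*=\mathbb EH/2$. It follows that
$$\mathbb E\kappa f^*=0,\qquad \mathbb Euf^*=-\xi/5+m\Delta_u/2=-\alpha'.$$
Together with (17), this shows $\mathcal U(f^*)=\alpha$.

Choose the nonzero coordinates of $\lambda^*$ as follows.

- In Case I, put $-\lambda$ on the coordinate $u$.
- In Case II and for EO, put $-\lambda/2$ on $\kappa+u$ and $\lambda/2$ on $\kappa-u$.
- For OAE, put $-\lambda/2$ on the coordinate $2u$.

In each case $\lambda^{*\top}\Phi=-\lambda u$ and $\alpha\|\lambda^*\|_1=\lambda\alpha'$. So (3) holds, and $g^*=g$. In particular, the concentrated part $\kappa$ does not appear in the Bayes score.

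**Verification of Assumption 3.** Off the plateaus, $|g(x)|\gtrsim\|x-x_i\|_\infty^{d/\gamma}$ in each zone $i$. Since $m\lesssim V\le t^\gamma\lesssim\tau^\gamma$, for every $t'>0$ we have
$$\mathbb P(|g|\le t')\lesssim t'^{\gamma}+m\mathbf 1(t'\ge\tau)\lesssim t'^{\gamma}.$$
Thus $P_\sigma\in\mathscr P$.

**Derivation of the lower bound.** Let $\sigma,\sigma'$ differ in one coordinate. The two distributions then differ on one pair of plateaus. Bound the Kullback–Leibler divergence by the $\chi^2$ divergence. If $\eta$ is perturbed,
$$\mathrm{KL}(P_\sigma^{\otimes N},P_{\sigma'}^{\otimes N})\lesssim Nh^d\Delta_Y^2\lesssim c_3^2Ne^{1/\nu_Y}.$$
If $\rho$ is perturbed,
$$\mathrm{KL}(P_\sigma^{\otimes N},P_{\sigma'}^{\otimes N})\lesssim\frac{Nh^d(\pi\Delta_A)^2}{\pi(1+k)}\lesssim\frac{c_3^2Ne^{1/\nu_A}}{pG}.$$
The hidden constants do not depend on $c_3$. In every row, the condition $t\le\epsilon G^b$ says that the last expression is at most $c_3^2$. For small $c_3$, Pinsker's inequality gives total variation at most $1/10$.

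Let $Z_\sigma\in[0,m]$ be the integral of $|\hat f-f^*_\sigma|$ over the plateaus with respect to $P_X$. On the pair where $\sigma$ and $\sigma'$ differ, $|\hat f-f^*_\sigma|+|\hat f-f^*_{\sigma'}|=1$. Sum over pairs and average over $\sigma$, as in Assouad's lemma. Some $\sigma$ satisfies
$$\mathbb E_\sigma Z_\sigma\ge\frac m2\Big(1-\frac1{10}\Big)=0.45\,m.$$
Hence $Z_\sigma\ge m/10$ with probability at least $0.35$. With probability at least $0.35-\delta\ge1/4$, the output is also fair, and (4) gives
$$\mathcal E(\hat f)\ge D(\hat f)\ge\tau m/10\gtrsim tV.\qquad∎$$

### D.2 Proof of Claim 2

Use the preceding construction with $\Delta_Y=\Delta_A=k=0$ and $\ell=0$. There are now no plateaus, $u=u_0$, and $\xi=5\alpha'$. Give every group $a<K$ the conditional probabilities of group 1, and call the result $P_0$.

Since $Kp\le c_*$, the same verification shows that $P_0$ is flat and belongs to $\mathscr P$. Its Bayes score is $w+\lambda u$. In Case II, put the whole multiplier on group 1, as in Case I. By (4), under $P_0$,
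$$\mathcal E(f)\ge\lambda(\alpha'+\mathbb Euf).\tag{18}$$

Let $\theta=c_4\min(1,\epsilon_0)$ for a small constant $c_4$. For $a<K$, obtain $P_a$ by replacing $u$ with $(1+\theta)u$ in group $a$ alone, with group $K$ absorbing the change. The law of $(X,Y)$ is unchanged. Under $P_a$, the event
$$E=\{\mathbb Eu\hat f<-\alpha'/(1+\theta)\}$$
implies $\mathcal U(\hat f)>\alpha$. Hence $P_a^{\otimes N}(E)\le\delta$. On $E^c$, (18) gives $\mathcal E(\hat f)\ge c_1\theta/10$ under $P_0$. It remains to show that $P_0^{\otimes N}(E)\le1/2$.

Let $\Lambda_a=dP_a/dP_0$. Only the conditional probabilities of groups $a$ and $K$ change, each by $O(p\alpha\theta)$. These probabilities are of order $p$ and 1, respectively. Therefore
$$\big|\mathbb E_0(\Lambda_a-1)(\Lambda_{a'}-1)\big|\le Cp\alpha^2\theta^2\big(\mathbf 1(a=a')+p\big),\qquad \mathrm{KL}(P_0,P_1)\le Cp\alpha^2\theta^2.$$
Choose $c_4$ so that $CNp\alpha^2\theta^2\le\frac1{10}\log\max(K,1/\delta)$.

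If $K\le1/\delta$, data processing gives
$$P_0^{\otimes N}(E)\log(1/\delta)\le\tfrac1{10}\log(1/\delta)+\log2.$$
Since $\delta\le1/16$, we get $P_0^{\otimes N}(E)\le0.35$.

If $K>1/\delta\ge16$, let $\bar P$ be the average of $P_a^{\otimes N}$ over $a<K$. Using $p\le1/K$,
$$1+\chi^2(\bar P,P_0^{\otimes N})=\frac1{(K-1)^2}\sum_{a,a'<K}(\mathbb E_0\Lambda_a\Lambda_{a'})^N\le\frac{K^{1/5}}{K-1}+K^{p/10}\le\frac54.$$
The total variation distance is thus at most $1/4$, and $P_0^{\otimes N}(E)\le\delta+1/4\le1/2$. ∎

### D.3 Proof of Theorem 4

Apply Claim 1 to the second row with $t=1$, $G=\alpha/\epsilon_Y$ and $V=1/G$. Then $e=\epsilon_Y\le V\le1$, so (13) holds because $\beta_Y\le d$. The resulting lower bound is of order $\epsilon_Y/\alpha$.

For these parameters $\ell_1\le2\ell$, so $H$ vanishes on the support outside the plateaus. There every $r_{s,a}$ is at most 4. Hence $\mathbb P(|g^*|\le t'\mid Y=y,A=a)\lesssim t'^\gamma$ for $t'<\tau$. For $t'\ge\tau$, the same bound holds because $\tau\asymp1$. ∎
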